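# The Exact Sparsity of $L_2$ Kernel Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $L_2$ kernel classifier of Kim and Scott places a Gaussian kernel at each training point and chooses nonnegative weights by minimizing an estimate of integrated squared error. Most weights come out exactly zero, although no penalty is used. We determine how many do not. Let the dimension $d$ be fixed, let the two classes have comparable sample sizes and bounded densities with all moments finite, and let the bandwidth be $\sigma=n^{-a+o(1)}$ with $0<a<1/d$. In a bounded region where each class density is locally either zero or bounded below, the number of nonzero weights per unit volume is asymptotically at most $\big(\ln(n\sigma^d)/4\pi\sigma^2\big)^{d/2}/\Gamma(1+d/2)$. It is asymptotically equal to this quantity where, in addition, the difference of densities is nonzero and $\beta$-Hölder with $a\ge 1/(2\beta+d)$. There the retained points are uniformly spread, whatever the densities are. With a suitable bandwidth, order $n^{d/(2\beta+d)}$ points are retained in such a region, and the fit attains the rate $n^{-2\beta/(2\beta+d)}$ there after a computable constant is added. The results also cover the reduced set density estimator.

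**Index Terms**—kernel methods, sparse classifiers, integrated squared error, difference of densities, degrees of freedom, Nyquist density

## 1 Introduction

A kernel classifier trained on labeled patterns $(X_1,Y_1),\dots,(X_n,Y_n)$, with $X_i\in\mathbb R^d$, predicts the sign of
$$\sum_{i=1}^n\alpha_iY_i\,k_\sigma(x-X_i).$$
The cost of storing and evaluating it is proportional to the number of nonzero $\alpha_i$. Kim and Scott [1] choose the $\alpha_i$ by a quadratic program that targets the integrated squared error (ISE) of a difference of densities. A principal attraction of their method is that it is sparse without a regularization parameter. Their evidence for sparsity is experimental, supported by a qualitative reading of the optimality conditions.

In this paper we compute the sparsity of their estimator, with the exact constant, in every fixed dimension. Put
$$\Omega_n=\frac{\sqrt{\ln(n\sigma^d)}}{\sigma},\qquad W_n=\frac{\operatorname{vol}\{|\omega|\le\Omega_n\}}{(2\pi)^d}=\frac1{\Gamma(1+d/2)}\left(\frac{\ln(n\sigma^d)}{4\pi\sigma^2}\right)^{d/2}.\tag{1}$$
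We consider bounded densities with finite moments and polynomially small bandwidths. Where the class densities are bounded below and their difference is nonzero and smooth enough for the bandwidth, we prove that the classifier retains $(1+o(1))W_n$ points per unit volume. Section 3 gives the precise conditions.

The quantity $W_n$ is the Nyquist density of functions with frequencies up to $\Omega_n$. This is the frequency at which the Fourier transform of the kernel falls to the noise level $(n\sigma^d)^{-1/2}$.

Under these conditions the retained fraction of the sample decays polynomially, even if the classes overlap heavily. The tendency of nonzero weights to gather where the density is high, described in [1], [2], is absent at leading order. We also show that, locally and up to an additive constant, the fit attains the classical nonparametric rate for every order of smoothness.

The main obstacle is that the observations play two roles. They are the only source of noise, and they are also the centers of an extremely ill-conditioned family of kernels. We separate the roles by moving one observation while forbidding it to be a center. This gives an integration by parts identity that counts active kernels in each band of frequencies.

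### 1.1 Related work

Optimizing the weights of a kernel density estimate by ISE goes back to Kim [3] and Girolami and He [2]. An oracle inequality and consistency were proved in [1], which suggests that adaptive rates might follow. To our knowledge, no nontrivial bound on the number of nonzero weights has been published for either the classifier or the density estimator. For support vector machines, Steinwart [4] showed that under standard tuning a positive Bayes error forces linearly many support vectors.

The closest results concern the nonparametric maximum likelihood estimator of a Gaussian mixture with fixed variance. Polyanskiy and Wu [5] bound its number of atoms by $O(\log n)$ in one dimension. Han, Shen and Wu [6] obtain $O((\log n/\log\log n)^d)$ for means in a cube, and Jiang [7] obtains a comparable bound for a randomly reweighted likelihood. These results give orders of magnitude, whereas we obtain a leading constant and a limiting spatial distribution. Like [6], our preliminary bound uses a small-ball estimate for the optimality function at complex arguments. Like [7], our main argument relates support size to sensitivity, but we add no randomness to the estimator.

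The identification of degrees of freedom with the size of an active set comes from Stein's identity [8]. It was developed by Meyer and Woodroofe [9] and by Zou, Hastie and Tibshirani [10] for Gaussian responses and a fixed design. Counting points through traces of operators localized in space and frequency is an idea of Landau [11].

Sugiyama et al. [12] obtain nearly optimal rates for a difference of densities using signed, ridge-penalized weights. Turner, Liu and Rigollet [13] attain the minimax rate over Hölder densities with $n^{d/(2\beta+d)+\epsilon}$ weighted sample points, using a higher-order kernel, or the Gaussian kernel when $\beta=1$. They also show that order $n^{d/(2\beta+d)}/\ln n$ points are necessary. High-order approximation of a positive density by nonnegative Gaussian mixtures, through approximate deconvolution, appears in Kruijer, Rousseau and van der Vaart [14]. We use a data-dependent form of that idea.

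### 1.2 Organization

Section 2 recalls the estimator and its optimality conditions. Section 3 states the results, Section 4 explains the geometry behind them, and Section 5 concludes. The appendices contain the remaining proofs.

## 2 $L_2$ Kernel Classification

### 2.1 The estimator

The patterns are independent, and $X_i$ has density $f_\pm$ for $i\in I_\pm$. The sizes $n_\pm=|I_\pm|$ are deterministic, and $n=n_++n_-$. Let $y_+=1$, $y_-=-\gamma$, and $Y_i=y_\pm$ for $i\in I_\pm$. The target is $d_\gamma=f_+-\gamma f_-$.

Let $k_\sigma$ be the density of $N(0,\sigma^2I)$, and let $\|\cdot\|$ denote the $L_2$ norm. Define
$$\widehat d_\gamma(x;\alpha)=\sum_i\alpha_iY_ik_\sigma(x-X_i),\qquad \widehat h_i=\sum_\pm\frac{y_\pm}{|I_\pm\setminus\{i\}|}\sum_{j\in I_\pm\setminus\{i\}}k_\sigma(X_j-X_i).$$
The estimator of [1] is $\widehat d_\gamma=\widehat d_\gamma(\cdot\,;\widehat\alpha)$, where
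$$\widehat\alpha=\arg\min\Big\{\tfrac12\|\widehat d_\gamma(\cdot\,;\alpha)\|^2-\sum_i\alpha_iY_i\widehat h_i\ :\ \alpha_i\ge0,\ \sum_{I_+}\alpha_i=\sum_{I_-}\alpha_i=1\Big\}.\tag2$$
Gaussians with distinct centers are linearly independent, so $\widehat\alpha$ is almost surely unique. We call $X_i$ *active* if $\widehat\alpha_i>0$. Let $N(U)$ be the number of active points in $U$, and let $N=N(\mathbb R^d)$.

**Standing assumptions.** The dimension $d$ and the constant $\gamma>0$ are fixed, and $n_\pm/n$ are bounded away from zero. The densities $f_\pm$ are bounded and have finite moments of all orders. The bandwidth is deterministic, with
$$\sigma=n^{-a+o(1)},\qquad 0<a<1/d.$$
We also allow $\gamma=0$, in which case the negative class and its constraint are deleted.

### 2.2 Rescaling and optimality conditions

In this subsection, in Section 4 and in the appendices, lengths are measured in units of $\sigma$. We keep the name $X_i$ for $X_i/\sigma$, write $k=k_1$, and set
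$$V=\sigma^{-d},\quad \rho=n/V,\quad\rho_\pm=n_\pm/V,\quad p_\pm(x)=f_\pm(\sigma x),\quad q(x)=d_\gamma(\sigma x),$$
$$P_\pm=\rho_\pm^{-1}\sum_{i\in I_\pm}\delta_{X_i},\qquad \nu=P_+-\gamma P_-.$$
Both $V$ and $\rho$ grow like positive powers of $n$. The rescaled $X_i$ has density $p_\pm/V$.

A weight vector corresponds to $u=k*\mu$, where $\mu=\sum b_i\delta_{X_i}$ and $b_i=VY_i\alpha_i$. The solution is $\widehat u=k*\widehat\mu=\widehat d_\gamma(\sigma\,\cdot)$. For any linear combination $u$ of the kernels, let $u_\pm$ be the part with centers in class $\pm$, and put
$$T_\pm u=u+\frac{u_\pm}{n_\pm-1}.$$
These operators record the leave-one-out normalization. Up to a positive factor and an additive constant, the objective in (2) is
$$J(u)=\tfrac12\|u\|^2-\sum_\pm y_\pm\int T_\pm u\,dP_\pm.\tag3$$
At $\widehat u$ we have $\partial J/\partial b_i=-F_\pm(X_i)$ for $i\in I_\pm$, where
$$F_\pm=k*(\nu-\widehat u)+\frac{y_\pm}{n_\pm-1}\,k*P_\pm.$$
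Let $\lambda_+=\max_{I_+}F_+(X_i)$ and $\lambda_-=\min_{I_-}F_-(X_i)$. The optimality conditions say that
$$F_\pm(X_i)=\lambda_\pm\quad\text{for every active }i\in I_\pm.\tag4$$

## 3 Sparsity and Statistical Performance

Results in this section are stated in the original coordinates, under the standing assumptions. An event has *overwhelming probability* if its complement has probability $O(n^{-K})$ for every $K$.

### 3.1 A local bound

The first result needs neither smoothness nor a lower bound on the densities.

**Theorem 1:** With overwhelming probability, every cube of side $\sigma$ contains at most $C_d(\ln n)^{5d+5}$ active points.

The proof is in Appendix B.

### 3.2 The exact number of nonzero weights

Call a point *regular* if it has a neighborhood on which each of $f_+,f_-$ is either identically zero or bounded away from zero, and not both are zero.

Fix $\beta>0$ with $a\ge1/(2\beta+d)$. Call a regular point *smooth* if $d_\gamma$ is nonzero and of class $C^\beta$ on a neighborhood of it. Here $C^\beta$ means that the derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$. Write $|U|$ for Lebesgue measure.

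**Theorem 2:** Let $U$ be a bounded Borel set with $|\partial U|=0$ whose closure consists of regular points. Then
$$\mathbf E\big(N(U)/W_n-|U|\big)_+\to0.$$
If in addition almost every point of $U$ is smooth, then
$$\mathbf E\,\big|N(U)/W_n-|U|\big|\to0.$$

For example, let $f_\pm$ be finite Gaussian mixtures with $d_\gamma\not\equiv0$, as in the first experiment of [1]. The zero set of $d_\gamma$ is null. Hence $N(U)/W_n\to|U|$ for every bounded $U$ with null boundary and every $a\in(0,1/d)$.

For bounded supports we can count all the active points. The densities may jump, or vanish polynomially, at the boundary.

**Corollary 1:** Suppose that $f_\pm$ vanishes outside a bounded open set $D_\pm$ with Lipschitz boundary, and that $f_\pm(x)\ge c\operatorname{dist}(x,\partial D_\pm)^b$ on $D_\pm$ for some $c>0$, $b\ge0$. Let $D=D_+\cup D_-$. Then $\mathbf E(N/W_n-|D|)_+\to0$. If almost every point of $D$ is smooth, then $N/W_n\to|D|$ in $L_1$.

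Both statements are proved in Appendix E.

### 3.3 Accuracy

The cutoff $\Omega_n$ also governs the error of the fit.

**Theorem 3:** Let $K$ be a compact set of smooth points on which $d_\gamma>0$. Then
$$\mathbf E\int_K\big(\widehat d_\gamma+\lambda_+-d_\gamma\big)^2\le C\Big(\frac{W_n}{n}+\Omega_n^{-2\beta}\Big),$$
and $\lambda_+\to0$ in probability. If $d_\gamma<0$ on $K$, the same holds with $\lambda_-$.

The proof is in Appendix D. The offsets are the Lagrange multipliers in (4), so they are computed along with the solution. They appear because the sum constraints link $K$ to regions where no smoothness is assumed.

Take $\sigma\asymp\sqrt{\ln n}\;n^{-1/(2\beta+d)}$. Then $W_n\asymp n^{d/(2\beta+d)}$, and the bound in Theorem 3 is $O(n^{-2\beta/(2\beta+d)})$. Neither quantity has a logarithmic factor. This holds for every $\beta>0$, although the Gaussian kernel has order two.

### 3.4 Application to density estimation

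With $\gamma=0$, (2) is the leave-one-out form of the reduced set density estimator [2], [3]. The following is a special case of Corollary 1 and Theorem 3.

**Corollary 2:** Let $f$ be a bounded density that vanishes outside a bounded open set $D$ with Lipschitz boundary. Suppose that $f$ is bounded away from zero and locally $C^\beta$ on $D$, and that $1/(2\beta+d)\le a<1/d$. Then $N/W_n\to|D|$ in $L_1$, and the bound of Theorem 3 holds on every compact subset of $D$.

## 4 Geometric Interpretation

### 4.1 A localized basis

Let $s_1,\dots,s_N$ be the active points. Let $e_1,\dots,e_N$ be the Gram–Schmidt orthonormalization of $k(\cdot-s_1),\dots,k(\cdot-s_N)$. However badly conditioned the kernels are, each $e_l$ is exactly as spread out around $s_l$ as it is in frequency.

**Lemma 1:** $\displaystyle\int|x-s_l|^2e_l(x)^2dx=\|\nabla e_l\|^2$.

*Proof:* Translate so that $s_l=0$. The operator $A_j=x_j+\partial_j$ multiplies $k(\cdot-s)$ by the $j$th coordinate of $s$. Hence $A_j^2e_l$ lies in the span of the first $l-1$ kernels, and
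$$0=\langle e_l,A_j^2e_l\rangle=\langle(x_j-\partial_j)e_l,(x_j+\partial_j)e_l\rangle=\|x_je_l\|^2-\|\partial_je_l\|^2.$$
Sum over $j$. □

We will deduce from Theorem 1 that $\|\nabla e_l\|$ is at most polylogarithmic. Thus $\sum_le_l^2$ is a slightly blurred version of the counting measure of the active points.

### 4.2 Counting by frequency

The proof of Theorem 2 can now be outlined. When an inactive observation moves slightly, $\widehat u$ moves within the span of the $e_l$, essentially by orthogonal projection. Integration by parts turns this fact into an identity (Lemma 5). The total energy of the $e_l$ in a frequency band equals, approximately, a normalized covariance between the fit and the sampling noise in that band.

Above the frequency $\sqrt{\ln\rho}$, the factor $e^{-|\omega|^2/2}$ makes every feasible fit much smaller than the noise, so this covariance is negligible. Below it, the optimality conditions force the fit to reproduce the data (Lemma 6), so every Fourier mode contributes one unit. Counting the modes gives (1).

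## 5 Conclusion

Under the conditions of Theorem 2, the $L_2$ kernel classifier retains asymptotically one training point for each Fourier mode that the kernel can carry above the noise level. Its sparsity is determined, to first order, by $n$, $\sigma$ and volume alone.

The results are asymptotic in fixed dimension, and they do not address the high-dimensional behavior reported in [1]. For unbounded supports we obtain the count in bounded regions only. We conjecture that, for Gaussian classes, the total count is obtained by replacing $\ln(n\sigma^d)$ in (1) with $\ln_+(n\sigma^d(f_++f_-)(x))$ and integrating over $x$.

## Appendix A: Conventions and Sampling Estimates

Put $L=\ln n$. The constants $C,c>0$ do not depend on $n$. We write $s\preceq t$ if, for all fixed $\epsilon,K>0$, we have $|s|\le n^\epsilon t+n^{-K}$ for large $n$, uniformly over the objects considered. A quantity is *negligible* if it is $\preceq0$. A *cell* is a unit cube of the integer lattice.

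**Windows.** A *window* is a ball with center $x_0$ and radius $2r$ in the original coordinates, where $n^{-o(1)}\le r\le1$. On it each class must be either *absent* ($f_\pm=0$) or *present* ($f_\pm\ge n^{-o(1)}$), with at least one present. In rescaled coordinates let $B_t$ be the ball with center $x_0/\sigma$ and radius $tr/\sigma$.

Fix a smooth $\chi_0\ge0$, supported in the unit ball, with $\sum_{z\in\mathbb Z^d}\chi_0^2(x-z/\sqrt d)=1$. Put
$$\chi(x)=\chi_0\big((\sigma x-x_0)/r\big),\qquad w=\chi^2.$$
For a present class and a function $H$ supported in $B_2$, define
$$Z_\pm(H)=\int \frac{H}{p_\pm}\,dP_\pm-\int H\,dx.$$

**Filters.** Fix $\delta\in(0,1)$ and a smooth nonincreasing $\psi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\Pi_j$ be the Fourier multiplier with symbol $\psi_j(\omega)=\psi(|\omega|-t_j)$, where
$$t_0=1,\quad t_1=\sqrt{(1-\delta)\ln\rho},\quad t_2=\sqrt{(1+\delta)\ln\rho},\quad t_3=L^{C_1}.$$
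The constant $C_1$ comes from Lemma 4.

A kernel $\kappa$ has *size* $S$ if $|\kappa(x)|\le n^{o(1)}S(1+|x|)^{-j}$ for every fixed $j$. All sizes quoted below follow from the bound
$$|\kappa(x)|\le C_j(1+|x|)^{-j}\sum_{|\alpha|\le j}\|\partial^\alpha\mathcal F\kappa\|_1,$$
where $\mathcal F$ is the Fourier transform. For fixed $t<t'$, the distance from $B_t$ to the complement of $B_{t'}$ is at least $n^c$. Consequently, when a kernel of polynomial size is convolved with a polynomially bounded function, values outside $B_{t'}$ contribute negligibly on $B_t$.

**Tame functions.** Fix a large constant $A$. A function is *tame* on a cell if it is holomorphic and bounded by $\exp(L^A)$ on the polydisc of radius $2$ about the cell's center.

Consider a measure of total variation at most $\exp(L^C)$. Its Gaussian convolutions are tame on every cell, as are its images under multipliers that are polynomially bounded and supported in $|\omega|\le L^C$. The same holds for derivatives of fixed order and for sums of $O(n)$ pairwise products. We choose $A$ to cover all such functions used below.

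**Lemma 2:** If $H$ is tame on $Q$ and $\alpha$ is a fixed multi-index, then $\sup_Q|\partial^\alpha H|\preceq\int_Q|H|$.

*Proof:* Let $g$ be the Taylor polynomial of $H$ at the center, of degree less than $\ell=\lceil L^{A+1}\rceil$ in each variable. By Cauchy's estimates, $H-g$ and its derivatives of fixed order are at most $Ce^{L^A}2^{-\ell}$ on $Q$, which is negligible. Markov's inequality gives $\sup_Q|\partial_jg|\le2\ell^2\sup_Q|g|$. It follows that $|g|\ge\frac12\sup_Q|g|$ on a subset of $Q$ of volume at least $c\ell^{-2d}$. These two facts give the claim. □

**Lemma 3:** With overwhelming probability the following hold for all tame $H$.

(i) If $\sup_{\mathbb R^d}|H|\le n$, then $\int H\,dP_\pm-\int Hp_\pm\preceq\rho^{-1/2}\|H\|_1$.

(ii) For a present class and each cell $Q\subset B_2$, $Z_\pm(1_QH)\preceq\rho^{-1/2}\int_Q|H|$. Moreover, each point of $Q$ is within distance $h$ of at least two observations of that class in $Q$, where $h\preceq\rho^{-1/d}$.

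(iii) For a present class, $Z_\pm(wH)$ and $Z_\pm(H\partial_jw)$ are $\preceq\rho^{-1/2}\int_{B_{3/2}}|H|$.

*Proof:* The orthonormal tensor Legendre polynomials on $Q$ of degree less than $\ell$ in each variable number $\ell^d$ and are bounded by $(2\ell)^{d/2}$. For each such polynomial $g$, the variable $Z_\pm(1_Qg)$ is a centered independent sum whose variance and summands are $\preceq1/\rho$. By Bernstein's inequality and a union bound, all these variables are $\preceq\rho^{-1/2}$ with overwhelming probability. Expanding the Taylor polynomial of $H$ in this basis proves the first part of (ii).

The same argument without the factor $1/p_\pm$ applies to all cells within distance $n^2$ of the origin. Beyond that distance the mass of $p_\pm$ is negligible, and with overwhelming probability there is no observation. This proves (i).

For the second part of (ii), divide $Q$ into equal subcubes, as small as possible subject to $\rho_\pm\inf_Qp_\pm\cdot(\text{volume})\ge L^2$, and apply a binomial tail bound.

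For (iii), replace $w$ or $\partial_jw$ on each cell by a Taylor polynomial of fixed degree, with error at most $1/n$. Apply (ii) to its product with $H$. Bound the remainder by Lemma 2 and by (ii) for the constant function. □

## Appendix B: Proof of Theorem 1 and a Conditioning Bound

We use Cartan's estimate [15, Lecture 11]. Let $g$ be holomorphic on $|\zeta|\le2eR$, with $g(0)\ne0$ and $|g|\le\Lambda|g(0)|$, and let $0<\eta<1$. Then
$$|g(\zeta)|\ge|g(0)|\,\Lambda^{-\ln(C/\eta)}$$
on $|\zeta|\le R$, outside discs whose radii sum to at most $\eta R$. Here $C$ is absolute.

*Proof of Theorem 1:* With overwhelming probability the sample lies within distance $n^2$ of the origin. By a union bound it suffices to treat one cell $Q$ and one class. By (4), the active points of that class are zeros of $\Phi=F_\pm-\lambda_\pm$. Let $x_Q$ be the center of $Q$, let $v_1$ be the first coordinate vector, and put $z_Q=x_Q+iLv_1$.

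*Step 1: $\Phi$ is not too small.* Write $\Phi=\Phi_0-k*k*\widehat\mu-\lambda_\pm$. Here $\Phi_0=\sum_jc_jk(\cdot-X_j)$ with deterministic coefficients $|c_j|\asymp1/\rho$. We have
$$k(z_Q-x)=e^{L^2/2}\,k(x_Q-x)\,e^{-iL(x_Q-x)\cdot v_1},$$
and $k(x_Q-x)\ge c$ on $Q$.

Condition on all observations except $X_j$. The event $\{X_j\in Q,\ |\Phi_0(z_Q)|\le e^{L^2/3}\}$ confines the phase of the $j$th term to an arc of length $C\rho e^{-L^2/6}$. Its probability is therefore negligible. The other two terms of $\Phi(z_Q)$ are at most $CVe^{L^2/4}$. So, with overwhelming probability, either $Q$ contains no observation or $\Phi$ belongs to the deterministic class
$$\mathcal C=\{\Psi\text{ entire}:\ |\Psi(z)|\le ne^{|\operatorname{Im}z|^2/2}\text{ for all }z,\ \ |\Psi(z_Q)|\ge1\}.$$

*Step 2: sublevel sets.* Let $\Psi\in\mathcal C$. Apply Cartan's estimate to $\zeta\mapsto\Psi(z_Q+\zeta v_1)$ with $R=2L$, $\eta=1/(8L)$ and $\Lambda=e^{CL^2}$. The exceptional discs cannot cover a segment of length one. Hence there is a real point $x_1\in Q$ with $|\Psi(x_1)|\ge e^{-L^3}$.

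Apply the estimate again to $\zeta\mapsto\Psi(x_1+\zeta v)$ for each real unit vector $v$, with $R=\sqrt d$ and $\eta=n^{-3}$. It gives $|\Psi|\ge e^{-CL^4}$ outside a set of length $Cn^{-3}$ on each ray. In polar coordinates, with $\varepsilon=e^{-L^5}$,
$$|\{x\in Q:|\Psi(x)|\le\varepsilon\}|\le Cn^{-3}.$$

*Step 3: a net.* Truncate Taylor series at degree $CL^5$ in each variable and round the coefficients. This shows that $\mathcal C$ contains an $\varepsilon$-net, for the supremum norm on $Q$, of cardinality at most $e^{Cm}$, where $m=\lceil L^{5d+5}\rceil$. If a member of $\mathcal C$ vanishes at $m$ observations in $Q$, then some net element has modulus at most $\varepsilon$ at all of them. This has probability at most $e^{Cm}n^m(Cn^{-3})^m$, which is negligible. □

Let $\mathcal G$ be the event on which the conclusions of Theorem 1 and Lemma 3 hold, the observations are $e^{-L^2}$-separated, and $\max|X_i|\le n^{\epsilon_n}/\sigma$. If $\epsilon_n\to0$ slowly enough, the standing assumptions give $\mathcal G$ overwhelming probability. On $\mathcal G$ we have $N\preceq V$. Polynomially bounded quantities contribute negligibly to expectations off $\mathcal G$.

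**Lemma 4:** There is $C_1\ge2$, depending only on $d$, such that on $\mathcal G$, for large $n$, every $u=\sum_lb_lk(\cdot-s_l)$ satisfies $\sum_l|b_l|\le\exp(L^{C_1})\|u\|$.

*Proof:* Translate so that a coefficient $b_*$ of largest modulus has its center at $0$. At most $m=CL^{5d+5}$ active points satisfy $|s_l|_\infty\le1$. With $j=\lceil mL^3\rceil$, put
$$G(x)=\prod_{0<|s_l|_\infty\le1}\Big(1-\frac{x\cdot s_l}{|s_l|^2}\Big)\prod_{i=1}^d\Big(\frac{\sin2x_i}{2x_i}\Big)^{j}.$$
Then $G(0)=1$, and $G$ vanishes at the other active points with $|s_l|_\infty\le 1$. For $|x|_\infty\ge1$, separation gives
$$|G(x)|\le(\sqrt d\,e^{L^2})^m(2|x|_\infty)^{m-j}\le(2n)^{-1}|x|_\infty^{-d}.$$
Also $\|G\|\le e^{3mL^2}$, and $\mathcal FG$ is supported in $[-2j,2j]^d$. Thus $G=k*g$ with $\|g\|\le e^{2dj^2}\|G\|$. Finally,
$$\tfrac12|b_*|\le\Big|\sum_lb_lG(s_l)\Big|=|\langle u,g\rangle|\le\|u\|\,\|g\|.\qquad\square$$

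Every unit vector $u$ in the span of the active kernels therefore has $|\mathcal Fu(\omega)|\le\exp(L^{C_1}-|\omega|^2/2)$. Hence $u-\Pi_3u$ has negligible norm and $\|\nabla u\|\preceq1$. The Lipschitz constants of $\chi$ and $w$ are $\preceq\sigma$. Lemma 1 now gives, on $\mathcal G$,
$$\|e_l-\Pi_3e_l\|\preceq0,\qquad\|(\chi-\chi(s_l))e_l\|+\|(w-w(s_l))e_l\|\preceq\sigma.\tag5$$

## Appendix C: The Trace Identity

Fix a window. Let $M$ be $\Pi_1-\Pi_0$ or $\Pi_3-\Pi_2$. Its symbol $m$ takes values in $[0,1]$ and vanishes for $|\omega|\le1$. Let $R$ be the vector multiplier with symbol $-i\,m(\omega)\omega/|\omega|^2$, so that $\operatorname{div}R=M$. The kernels of $M$ and $R$ are real and have size $1$, and that of $R$ is odd. Define
$$\mathcal Mu=\operatorname{div}(wRu)=wMu+\nabla w\cdot Ru.$$
Note that $\int\mathcal Mu=0$.

If both classes are present, put $\theta_\pm=(n_\pm-1)/(n-1)$. If only one is present, put $\theta_\pm=(n_\pm-1)/n_\pm$ for that class and omit the other from the sums below. In either case $\sum\theta_\pm=1+O(1/n)$.

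**Lemma 5:** For some $c>0$, uniformly over windows,
$$\mathbf E\sum_lw(s_l)\langle e_l,Me_l\rangle=\sum_\pm\theta_\pm\frac{\rho_\pm}{y_\pm}\,\mathbf EZ_\pm(\mathcal M\widehat u)+O(Vn^{-c}).$$

*Proof:* Fix a present class and write $T,y,p$ for $T_\pm,y_\pm,p_\pm$. For feasible $u$, let $E(u)$ be the space of combinations of the kernels used by $u$ whose coefficients sum to zero in each class. With $e$ running over an orthonormal basis of $E(u)$, define the functions
$$\Gamma[u]=\sum_e|\nabla Te|^2,\qquad H[u]=\sum_eRe\cdot\nabla Te.$$
They do not depend on the basis. Bessel's inequality, applied to the kernel of $R$, gives $\sum_e|Re|^2\preceq1$ pointwise. Therefore
$$H[u]\preceq\Gamma[u]^{1/2}.\tag6$$

*Step 1: moving one observation.* Fix an index $i$ in the class and condition on the other observations. Let $u_x$ minimize (3) when $X_i=x$, under the additional constraint $b_i=0$. The feasible polytope does not depend on $x$. The objective depends on $x$ only through the term $-(y/\rho_\pm)(Tu)(x)$.

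Thus $u_x$ is the projection onto a fixed polytope of a smooth function of $x$, and is locally Lipschitz. On the set of $x$ where $u_x$ uses a given collection of kernels, it agrees with the minimizer over the affine hull of the corresponding face. Two locally Lipschitz functions have the same derivative almost everywhere on the set where they agree. Hence, for almost every $x$,
$$\frac{\partial u_x}{\partial x_j}=\frac y{\rho_\pm}\sum_e(\partial_jTe)(x)\,e,\tag7$$
where $e$ runs over an orthonormal basis of $E(u_x)$.

Write $u^{(i)}=u_{X_i}$. If $i$ is inactive, then $u^{(i)}=\widehat u$. By exchangeability within the class,
$$\mathbf P\{i\text{ is active, or }\mathcal G\text{ fails}\}\preceq V/n=1/\rho.\tag8$$

*Step 2: a bound on $\Gamma$.* Let $u_\circ$ be the minimizer over the same polytope when the term involving $x$ is dropped, and let $v_x=u_x-u_\circ$. Adding the two variational inequalities gives
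$$\|v_x\|^2\le(y/\rho_\pm)(Tv_x)(x).$$
The coefficients of $v_x$ have total variation at most $CV$. So $v_x$ is tame, and $Tv_x-v_x$ and its derivatives are $O(1/\rho)$. By Lemma 2, $\sup|\partial^\alpha Tv_x|\preceq\|v_x\|+1/\rho$. Combining these bounds yields $\|v_x\|\preceq1/\rho$, and then $\sup|\partial^\alpha Tv_x|\preceq1/\rho$.

Let $\widetilde w\ge0$ be a smooth cutoff equal to $1$ on $B_2$, supported in $B_3$, and bounded together with its gradient. The divergence of $x\mapsto\widetilde w(x)(\nabla Tv_x)(x)$ integrates to zero. By (7),
$$\frac y{\rho_\pm}\int\widetilde w(x)\,\Gamma[u_x](x)\,dx=-\int\big(\nabla\widetilde w\cdot\nabla Tv_x+\widetilde w\,\Delta Tv_x\big)(x)\,dx\preceq\frac V\rho.$$
This bound is deterministic. Since $X_i$ has density at most $C/V$,
$$\mathbf E\big[1_{B_2}(X_i)\,\Gamma[u^{(i)}](X_i)\big]\preceq1.\tag9$$

On $\mathcal G$, the functions $\Gamma[\widehat u]$ and $H[\widehat u]$ are tame by Lemma 4. For a cell $Q\subset B_2$, Lemma 3(ii) shows that $\int_Q(\Gamma[\widehat u]/p)\,dP_\pm$ equals $(1+o(1))\int_Q\Gamma[\widehat u]$, up to a negligible error. By Theorem 1 and Lemma 2, the active points contribute $\preceq\rho^{-1}\int_Q\Gamma[\widehat u]$ to that sum. The inactive points are controlled by (9). Summing over cells gives
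$$\mathbf E\,1_{\mathcal G}\int_{B_{3/2}}\Gamma[\widehat u]\preceq V,\qquad\text{and so by (6)}\qquad\mathbf E\,1_{\mathcal G}\int_{B_{3/2}}|H[\widehat u]|\preceq V.\tag{10}$$

*Step 3: integration by parts.* The divergence of $x\mapsto w(x)(Ru_x)(x)$ also integrates to zero. By (7),
$$\int(\mathcal Mu_x)(x)\,dx=-\frac y{\rho_\pm}\int w(x)H[u_x](x)\,dx.$$
Write both sides as expectations over $X_i$, average over the other observations, and sum over the class:
$$\frac1y\,\mathbf E\sum_{i}\frac{\mathcal Mu^{(i)}}{p}(X_i)=-\frac1{\rho_\pm}\,\mathbf E\sum_{i}\frac{wH[u^{(i)}]}{p}(X_i).\tag{11}$$
No derivative of $p$ has been taken.

*Step 4: the left side of (11).* Work on $\mathcal G$, and let $X_i\in B_1$ be an active point of the class. Choose another observation $X_j$ of the same class in the same cell, with $|X_j-X_i|\le h$. Moving the coefficient $b_i$ of $\widehat u$ from $X_i$ to $X_j$ gives a feasible $u'$ that does not use $X_i$. Let $g_i$ be the supremum of $|\nabla F_\pm|$ on that cell. Strong convexity and the expansion of the quadratic $J$ give
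$$\tfrac12\|u^{(i)}-\widehat u\|^2\le J(u^{(i)})-J(\widehat u)\le J(u')-J(\widehat u)\le h|b_i|g_i+Ch^2b_i^2.$$
We have $\sum|b_i|\le CV$. Since $F_\pm$ is a combination of Gaussians with total coefficient mass at most $CV$, we also have $\sum_Q\sup_Q|\nabla F_\pm|\le CV$. Theorem 1 then gives $\sum g_i\preceq V$. By Cauchy–Schwarz, the sum of $\|u^{(i)}-\widehat u\|$ over these $i$ is $\preceq V\sqrt h$.

Now $\sup|\mathcal Mv|\preceq\|v\|$ for all $v\in L_2$, and $\int\mathcal M\widehat u=0$. So the left side of (11) equals $(\rho_\pm/y)\,\mathbf EZ_\pm(\mathcal M\widehat u)+O(Vn^{-c})$.

*Step 5: the right side of (11).* By (6), (8), (9) and Cauchy–Schwarz, the terms for which $i$ is active or $\mathcal G$ fails contribute $\preceq V\rho^{-1/2}$. In the remaining terms $u^{(i)}=\widehat u$.

Restore the active indices, now with $H[\widehat u]$ in place of $H[u^{(i)}]$. By Theorem 1, Lemma 2 and (10), this costs $\preceq V/\rho$. Then replace the sum by an integral. By Lemma 3(iii) and (10), this costs $\preceq V\rho^{-1/2}$. Since $-\int wH[\widehat u]=\sum_e\langle\mathcal Me,Te\rangle$, we obtain
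$$\frac{\rho_\pm}{y_\pm}\mathbf EZ_\pm(\mathcal M\widehat u)=\mathbf E\,1_{\mathcal G}\sum_e\langle\mathcal Me,T_\pm e\rangle+O(Vn^{-c}),\tag{12}$$
where $e$ runs over an orthonormal basis of $E(\widehat u)$.

*Step 6: removing $T_\pm$.* If both classes are present, then $\theta_+T_+e+\theta_-T_-e=e$ exactly. If only one is present, then $\theta_\pm T_\pm e=e-e_\mp/n_\pm$. In that case $e_\mp$ is negligible on $B_1$ by Lemma 4, because its centers lie outside $B_2$.

The $\theta$-weighted sum of the right sides of (12) is therefore $\mathbf E\,1_{\mathcal G}\sum_e\langle\mathcal Me,e\rangle+O(Vn^{-c})$. The space $E(\widehat u)$ has codimension at most two in the span of the $e_l$, and $\mathcal M$ has bounded operator norm. So this trace differs from $\sum_l\langle\mathcal Me_l,e_l\rangle$ by $O(1)$. Finally, (5) and $\nabla w\preceq\sigma$ give
$$\langle\mathcal Me_l,e_l\rangle-w(s_l)\langle Me_l,e_l\rangle\preceq\sigma,$$
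and $N\preceq V$. □

## Appendix D: The Residual and the Proof of Theorem 3

Call a window *smooth* if it does not depend on $n$ and $d_\gamma$ is nonzero and $C^\beta$ on a neighborhood of its closure. For $\gamma>0$, exchanging the classes and replacing $\gamma$ by $1/\gamma$ leaves $\widehat\alpha$ unchanged and multiplies $d_\gamma$ and $\widehat d_\gamma$ by $-1/\gamma$. We may therefore assume that $d_\gamma\ge c>0$ on the window. In particular the positive class is present.

**Lemma 6:** For such a window and every fixed $t<2$, on $\mathcal G$,
$$\int_{B_t}|k*(\nu-\widehat u)-\lambda_+|\preceq V/\rho.$$

*Proof:* We work on $\mathcal G$. By Lemma 3(i), $k*P_\pm=k*p_\pm+o(1)$ uniformly. Hence $F_\pm=k*(\nu-\widehat u)+O(1/n)$, and it suffices to bound $G=\lambda_+-F_+$.

*Step 1: $\lambda_\pm=o(1)$.* Uniformly over feasible $u$,
$$J(u)=\tfrac12\|u-q\|^2-\tfrac12\|q\|^2+o(V).$$
Equal weights within each class give $u=k*\nu$. We have $\|k*\nu-k*q\|^2=o(V)$, since this difference is uniformly $o(1)$ and has $L_1$ norm $O(V)$. We also have $\|k*q-q\|^2=o(V)$, since $d_\gamma\in L_2$. It follows that $\|\widehat u-q\|^2=o(V)$. By (4) and the definition of $\lambda_\pm$,
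$$V\sum_\pm y_\pm\lambda_\pm=\langle\widehat u,q-\widehat u\rangle+o(V)=o(V),$$
$$Vy_\pm\lambda_\pm\ge y_\pm\int F_\pm\,dP_\pm=y_\pm\langle k*P_\pm,q-\widehat u\rangle+o(V)=o(V).$$
Together these prove the claim.

*Step 2: the sign of $G$.* The function $G$ is nonnegative at positive observations and zero at the active ones. By Lemmas 2 and 3(ii), on every cell $Q\subset B_2$,
$$G\ge-\eta_Q,\qquad\eta_Q:=h\sup_Q|\nabla G|\preceq h\int_Q|G|.\tag{13}$$

Suppose the negative class is present, and let $\tau=\lambda_+-\lambda_-$. Then $G\le\tau+C/n$ at negative observations, and $G=\tau+O(1/n)$ at the active ones. Thus
$$-\eta_Q\le G\le\tau+C/n+\eta_Q\quad\text{on }Q.$$
If $\tau<0$, then $\sup_Q|G|\le C/n+\eta_Q$. In that case (13) forces $\eta_Q\le1/n$, and so $\tau\ge-C'/n$. Thus $\tau\ge -C'/n$ in every case.

The negative observations have nonpositive coefficients in $\widehat\mu$. Whether or not that class is present, every $0\le\varphi\le1$ supported in $B_2$ therefore satisfies
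$$\int\varphi G\,d\widehat\mu\le CV/n.\tag{14}$$

*Step 3: a positive comparison density.* Let $\kappa,\kappa_1,\kappa_2$ have Fourier transforms
$$\psi_1e^{|\omega|^2/2},\qquad(1-\psi_1)e^{-|\omega|^2/2},\qquad(1-\psi_2)e^{-|\omega|^2/2}.$$
They are tame and have sizes $\rho^{(1-\delta)/2}$, $\rho^{-(1-\delta)/2}$ and $\rho^{-(1+\delta)/2}$, respectively. Differentiating the transforms at zero shows that $\int\kappa=1$, that each moment of $\kappa$ is $O(1)$, and that all moments of $\kappa_1$ and $\kappa_2$ vanish.

On $B_2$, the derivatives of $q$ of order $j<\beta$ are $O(\sigma^j)$. Its Taylor remainder at distance $s$ is $O(\sigma^\beta s^\beta)$. The condition $a\ge1/(2\beta+d)$ says that $\sigma^\beta\preceq\rho^{-1/2}$. Use this Taylor expansion for $q$, and Lemma 3(i) for $\nu-q$. On every $B_{t'}$ with fixed $t'<2$ we get
$$\kappa*\nu=q+o(1),\qquad\kappa_1*\nu\preceq\rho^{-1+\delta/2},\qquad\kappa_2*\nu\preceq\rho^{-1-\delta/2}.\tag{15}$$
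By Step 1, the function $g=\kappa*\nu-\lambda_+$ satisfies $c\le g\le C$ there. Put
$$\xi=\widehat\mu-g\,dx,\qquad v=k*\xi=\widehat u-\Pi_1\nu+\lambda_+.$$
Then $v$ is tame, $|v|\le n$, and
$$G=k*v-\kappa_1*\nu+O(1/n).\tag{16}$$

*Step 4: localization.* We need a commutator estimate of Gårding type. Let $\zeta(x)=\zeta_0(\sigma x)$, where $\zeta_0$ is a fixed smooth function with values in $[0,1]$. Choose it so that $\zeta=1$ on $B_t$ and $\zeta$ is supported in $B_{t'}$, with $t<t'<2$. Let $\varphi=\zeta^j$ for a large fixed integer $j$, and write $\|b\|_\varphi^2=\int\varphi b^2$.

We have $|\partial^\alpha\varphi|\le C\sigma^{|\alpha|}\zeta^{j-|\alpha|}$ for $|\alpha|\le j$. Treating separately the cells with $\inf_Q\zeta\ge\sqrt\sigma$ and the other cells gives
$$\sup_Q|\partial^\alpha\varphi|\le C\sigma^{|\alpha|/2}\inf_Q\varphi+C\sigma^{j/2}.\tag{17}$$

In $k*(\varphi\xi)(x)=\int k(x-s)\varphi(s)\,d\xi(s)$, expand $\varphi(s)$ about $x$ to order $j-1$. Each $(s-x)^\alpha k(x-s)$ is a fixed linear combination of derivatives of $k(x-s)$. Therefore
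$$k*(\varphi\xi)=\varphi v+\sum_{1\le|\alpha|<j}(\partial^\alpha\varphi)\,D_\alpha v+\text{remainder},$$
where the $D_\alpha$ are fixed differential operators with constant coefficients. The Taylor error is $O(\sigma^j|s-x|^j)$ and vanishes unless $x$ or $s$ lies in $B_2$. So the remainder has $L_1$ norm at most $C\sigma^jn^{C_0}$, with $C_0$ independent of $j$.

By Lemma 2, $\sup_Q|D_\alpha v|\preceq\|v\|_{L_2(Q)}$. Apply (17) and Cauchy–Schwarz over cells, and take $j$ large enough. For every function $b$ with $|b|\le n$ we obtain
$$\Big|\int\varphi\,(k*b)\,d\xi-\int\varphi bv\Big|\le o(1)\|b\|_\varphi\|v\|_\varphi+n^{-2}.\tag{18}$$

*Step 5: the energy inequality.* From (13), (17) with $\alpha=0$, and $c\le g\le C$, we have for large $j$
$$\int\varphi Gg\ge c'\int\varphi|G|-n^{-2}.$$
On the other hand, $\int\varphi Gg=\int\varphi G\,d\widehat\mu-\int\varphi G\,d\xi$, and $\int\varphi\,d|\xi|\le CV$. Insert (14), (16), and (18) with $b=v$:
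$$c'\int\varphi|G|+\tfrac12\|v\|_\varphi^2\le\int\varphi\,(\kappa_1*\nu)\,d\xi+CV/n.\tag{19}$$
By (15) the right side is $\preceq V\rho^{-1+\delta/2}$. Since $\delta>0$ is arbitrary and $G$ does not depend on it, the lemma follows. □

*Proof of Theorem 3:* Step 1 shows that the offsets tend to zero. By compactness it suffices to bound the error on the ball $B_1$ of a smooth window with $d_\gamma>0$.

Take $t=1$, $\delta=1/2$ and $b=(\Pi_2-\Pi_1)\nu$, so that $\kappa_1*\nu=k*b+\kappa_2*\nu$. By (15), (18) and (19), on $\mathcal G$,
$$\tfrac12\|v\|_\varphi^2\le2\|b\|_\varphi\|v\|_\varphi+o(V/\rho).$$
Since $\widehat u+\lambda_+-q=v+(\Pi_1\nu-q)$, it follows that
$$\int_{B_1}(\widehat u+\lambda_+-q)^2\le C\sum_{i=1,2}\|\Pi_i\nu-q\|_\varphi^2+o(V/\rho).$$
The variance of $\Pi_i\nu(x)$ is at most $C\rho^{-1}\int\psi_i^2\le CW_n/n$.

For the bias, multiply $d_\gamma$ by a smooth cutoff that is supported in the window and equals one near the support of $\zeta_0$. This changes $\Pi_iq$ negligibly on the support of $\varphi$. A compactly supported $C^\beta$ function $f$ satisfies $\int_{|\omega|>\Omega}|\mathcal Ff|^2\le C\Omega^{-2\beta}$. Hence $\|\Pi_iq-q\|_\varphi^2\le CV\Omega_n^{-2\beta}$. Take expectations and divide by $V$ to return to the original coordinates. □

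## Appendix E: Proofs of Theorem 2 and Corollary 1

**Upper bound in a window.** Take $M=\Pi_3-\Pi_2$. The functions $Mk$ and $Rk$ have size $\rho^{-(1+\delta)/2}$, and $\widehat\mu$ has total variation $(1+\gamma)V$. So $\|M\widehat u\|_1+\|R\widehat u\|_1\preceq V\rho^{-(1+\delta)/2}$. By Lemma 3(iii), $\rho Z_\pm(\mathcal M\widehat u)\preceq V\rho^{-\delta/2}$ on $\mathcal G$. Lemma 5 gives
$$\mathbf E\sum_lw(s_l)\langle e_l,(\Pi_3-\Pi_2)e_l\rangle=O(Vn^{-c}),$$
and all terms in this sum are nonnegative.

For the low frequencies, (5) gives $w(s_l)\langle e_l,\Pi_2e_l\rangle-\langle\chi e_l,\Pi_2\chi e_l\rangle\preceq\sigma$ on $\mathcal G$. By Bessel's inequality,
$$\sum_l\langle\chi e_l,\Pi_2\chi e_l\rangle=\frac1{(2\pi)^d}\int\psi_2(\omega)\sum_l|\langle e_l,\chi e^{i\omega\cdot x}\rangle|^2d\omega\le\frac1{(2\pi)^d}\int\psi_2\int w.$$
The operator $I-\Pi_3$ contributes negligibly, by (5). Adding the three parts yields
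$$\sum_lw(s_l)\le\big((1+\delta)^{d/2}+o(1)\big)\frac{W_n}V\int w+\Delta,\tag{20}$$
where the $o(1)$ is deterministic, $\Delta\ge0$, and $\mathbf E\Delta=O(Vn^{-c})$.

**Lower bound in a smooth window.** As in Appendix D, assume $d_\gamma>0$ there. Take $M=\Pi_1-\Pi_0$, with symbol $m$. The kernel $\kappa'$ with Fourier transform $me^{|\omega|^2/2}$ has size $\rho^{(1-\delta)/2}$ and integral zero. Hence
$$M(\nu-\widehat u)=\kappa'*\big(k*(\nu-\widehat u)-\lambda_+\big).$$
By Lemma 6, $\int_{B_{3/2}}|M(\nu-\widehat u)|\preceq V\rho^{-(1+\delta)/2}$ on $\mathcal G$. The same argument applies to $R(\nu-\widehat u)$. Lemma 3(iii) then gives $\rho Z_\pm(\mathcal M(\nu-\widehat u))\preceq V\rho^{-\delta/2}$. So we may replace $\widehat u$ by $\nu$ in Lemma 5.

The resulting expectation can be computed exactly. Write $Z_\pm(\mathcal M\nu)$ as a double sum over an evaluation point $X_i$ and an atom $X_j$ of $\nu$. The terms with $j\ne i$ have mean zero, because $\int\mathcal M\delta_{X_j}=0$. Since the kernel of $R$ vanishes at the origin, the diagonal terms give
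$$\frac{\rho_\pm}{y_\pm}\mathbf EZ_\pm(\mathcal M\nu)=\int(\mathcal M\delta_x)(x)\,dx=\frac1{(2\pi)^d}\int m\int w.$$
As $\langle e_l,Me_l\rangle\le1$, Lemma 5 implies
$$\mathbf E\sum_lw(s_l)\ge\big((1-\delta)^{d/2}-o(1)\big)\frac{W_n}V\int w.\tag{21}$$

*Proof of Theorem 2:* Return to the original coordinates, in which $V^{-1}\int w$ becomes the integral of $w$. The functions $w$ with centers $x_0\in(r/\sqrt d)\mathbb Z^d$ form a partition of unity.

By compactness, for small fixed $r$, those whose supports meet $U$ belong to windows. Their total integral is at most the volume of the $2r$-neighborhood of $U$. Sum (20) over them, and let $n\to\infty$ and then $r,\delta\to0$. This proves the first statement.

The smooth points form an open set. If almost every point of $U$ is smooth, choose a compact set $K$ of smooth interior points with $|K|\ge|U|-\epsilon$. For small $r$, the functions $w$ whose supports meet $K$ are supported in $U$ and belong to smooth windows. Summing (21) and letting $\delta,\epsilon\to0$ gives $\liminf\mathbf EN(U)/W_n\ge|U|$. Together with the first statement, this proves convergence in $L_1$. □

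*Proof of Corollary 1:* Use the partition of unity with $r=L^{-(5d+6)}$. Keep the functions whose supports meet $D$ and whose centers are at distance at least $3r$ from $\partial D_+\cup\partial D_-$. They are supported in $D$ and belong to windows, since each density is either zero or at least $cr^b$ on the doubled ball. There are $O(r^{-d})$ of them, so the errors $\Delta$ in (20) have total mean $o(V)$.

These functions sum to one at every point of $D$ farther than $4r$ from the two boundaries. The remaining points meet $O(rV)$ lattice cubes of side $\sigma$, because the boundaries are Lipschitz. By Theorem 1, the expected number of active points there is $O(rVL^{5d+5})=o(V)$. This proves the upper bound. The lower bound follows from (21) as in the proof of Theorem 2, with $D$ in place of $U$. □

## References

[1] J. Kim and C. D. Scott, "$L_2$ kernel classification," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 32, pp. 1822–1831, 2010.

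[2] M. Girolami and C. He, "Probability density estimation from optimally condensed data samples," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, pp. 1253–1264, 2003.

[3] D. Kim, *Least Squares Mixture Decomposition Estimation*, doctoral dissertation, Virginia Polytechnic Inst. and State Univ., 1995.

[4] I. Steinwart, "Sparseness of support vector machines," *J. Mach. Learn. Res.*, vol. 4, pp. 1071–1105, 2003.

[5] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244, 2020.

[6] Y. Han, Y. Shen, and Y. Wu, "Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions," arXiv:2610.40566, 2026.

[7] H. Jiang, "Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures," arXiv:2610.01088, 2026.

[8] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, pp. 1135–1151, 1981.

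[9] M. Meyer and M. Woodroofe, "On the degrees of freedom in shape-restricted regression," *Ann. Statist.*, vol. 28, pp. 1083–1104, 2000.

[10] H. Zou, T. Hastie, and R. Tibshirani, "On the 'degrees of freedom' of the lasso," *Ann. Statist.*, vol. 35, pp. 2173–2192, 2007.

[11] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, pp. 37–52, 1967.

[12] M. Sugiyama, T. Kanamori, T. Suzuki, M. C. du Plessis, S. Liu, and I. Takeuchi, "Density-difference estimation," arXiv:1207.0099, 2012.

[13] P. Turner, J. Liu, and P. Rigollet, "A statistical perspective on coreset density estimation," arXiv:2011.04907, 2020.

[14] W. Kruijer, J. Rousseau, and A. van der Vaart, "Adaptive Bayesian density estimation with location-scale mixtures," *Electron. J. Statist.*, vol. 4, pp. 1225–1257, 2010.

[15] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.
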